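# Optimal evaluation complexity of nonconvex equality constrained optimization from a feasible starting point

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper determines how many evaluations are needed to find an approximate KKT point of a nonconvex problem with nonlinear equality constraints. The objective is bounded below, the first and $p$th derivatives of the problem's functions are Lipschitz continuous, and a feasible point is given. The dimension is unrestricted and no constraint qualification is assumed. For a family of stopping tests that contains the scaled and the unscaled KKT tests, and for all small tolerances, we prove upper and lower bounds that agree up to a factor depending only on $p$ and an additive doubly logarithmic term. The lower bounds hold for randomized methods. The upper bound is attained by a quadratic penalty method with $p$th-order models; the cost of minimizing the models is not counted.

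The main consequence concerns the scaled test with dual tolerance $\epsilon$ and feasibility tolerance $\epsilon_P$. If $\epsilon_P\geq\epsilon^{(p+1)/p}$, the optimal order is $\epsilon^{-(p+1)/p}$, as in unconstrained optimization. If $\epsilon_P\leq\epsilon^2$, it is $\epsilon^{-(p+3)/(p+1)}$, up to the additive term. With Lipschitz continuous Hessians, the exponent is then $5/3$ instead of $3/2$.

**KEYWORDS** Nonlinear programming; quadratic penalty method; worst-case complexity; lower bounds; high-order methods

**AMS SUBJECT CLASSIFICATIONS** 90C30; 90C60; 65Y20

## 1. Introduction

### 1.1. *Motivation and contributions*

For an unconstrained function with Lipschitz continuous $p$th derivative, finding an $\epsilon$-critical point takes $\Theta(\epsilon^{-(p+1)/p})$ evaluations in the worst case [3,4]. Grapiglia [13] showed that the quadratic penalty method, started at a nearly feasible point, retains this order under linear equality constraints when $p\geq2$. The reason is that a quadratic term does not change the Lipschitz constant of the $p$th derivative. For nonlinear equality constraints and first-order inner solvers, the bound in [13] is $\mathcal O(\epsilon^{-4})$.

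Many other upper bounds are known for nonlinear constraints $c(x)=0$. As observed in [13], they are hard to compare, partly because they use different stopping tests. Two tests are common. Both require $\|c(x)\|\leq\epsilon_P$, and both are instances of

$$
\|\nabla f(x)-J(x)^T\lambda\|\leq\epsilon_D+\delta\|\lambda\|,
$$

where $J$ is the Jacobian of $c$. The *unscaled* test has $\delta=0$. The *scaled* test has $\delta=\epsilon_D$ and is an approximate Fritz John condition. For intermediate values of $\delta$, scaling takes effect only when the multipliers are large, much as in [18].

Under the scaled test with $\epsilon_P=\epsilon_D$, first-order methods have the same complexity with and without constraints [6]. One may expect this to persist for higher-order methods, and accurate feasibility to cost only a few final Newton steps. This leads to the following question:

*For each stopping test, how many evaluations are necessary and sufficient, and when do nonlinear constraints make the problem harder?*

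We answer it for equality constrained problems with a feasible starting point, an objective bounded below, and Lipschitz continuous first and $p$th derivatives. All bounds are uniform in the dimension and refer to small tolerances.

1. For $p\geq2$ and $\epsilon_P\leq\epsilon_D^2$, every method needs $\Omega(\epsilon_D^{-(p+3)/(p+1)})$ evaluations to pass the scaled test (Theorem 4.5). This is the main result. It shows that the unconstrained order is unattainable, even with a known convex quadratic objective.

2. For every $p\geq1$ and $0\leq\delta\leq\epsilon_D$, a quadratic penalty method needs at most
$$
\mathcal O\left(\epsilon_D^{-1}\left[\max\{\delta,\epsilon_P\epsilon_D\}^{-\frac1p}+\max\{\epsilon_P,\delta^2\}^{-\frac1{p+1}}\right]\right)
$$
evaluations, plus $\mathcal O(\log\log\epsilon_P^{-1})$ more for final Newton steps (Theorem 3.3).

3. The displayed bound is optimal for all these $p$ and $\delta$ (Theorem 5.1).

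The table gives the optimal orders for the two common tests, with $\epsilon=\epsilon_D$ and without the additive term.

| Test | Feasibility tolerance | Optimal order | Case $p=2$ |
|---|---|---|---|
| scaled | $\epsilon_P\geq\epsilon^{(p+1)/p}$ | $\epsilon^{-(p+1)/p}$ | $\epsilon^{-3/2}$ |
| scaled | $\epsilon^2\leq\epsilon_P\leq\epsilon^{(p+1)/p}$ | $\epsilon^{-1}\epsilon_P^{-1/(p+1)}$ | $\epsilon^{-1}\epsilon_P^{-1/3}$ |
| scaled | $\epsilon_P\leq\epsilon^2$ | $\epsilon^{-(p+3)/(p+1)}$ | $\epsilon^{-5/3}$ |
| unscaled | any | $\epsilon_P^{-1/p}\epsilon^{-(p+1)/p}$ | $\epsilon_P^{-1/2}\epsilon^{-3/2}$ |

The main lower bound turns the observation of [13] against the method. Since quadratic terms are invisible to the Lipschitz constant of the $p$th derivative, they can be used to build switches into the feasible set. At each switch, a perturbation of $c$ of size $\epsilon^2$ decides where the feasible curve goes next, while the singular values of the Jacobian stay above $\epsilon$. Such a perturbation fits in a window of length $\epsilon^{2/(p+1)}$. A curve of length $\epsilon^{-1}$ therefore holds $\epsilon^{-(p+3)/(p+1)}$ switches, and each evaluation yields at most two bits of information about their settings.

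### 1.2. *Related literature*

For the scaled test, Cartis, Gould and Toint [6] obtained a bound of $\mathcal O(\epsilon^{-2})$ with a first-order target-following method. With cubic regularization they obtained $\mathcal O(\epsilon_P^{-1/2}\epsilon_D^{-3/2})$ [5], which is $\mathcal O(\epsilon_P^{-3/2})$ when $\epsilon_D=\epsilon_P^{2/3}$. They extended this to $\mathcal O(\epsilon_P^{-1/p}\epsilon_D^{-(p+1)/p})$ for models of order $p$ [7]. For inequality constraints, Hinder and Ye [15] proved a bound of $\mathcal O(\epsilon^{-7/4})$ for finding approximate Fritz John points with a barrier method.

For the unscaled test, Birgin *et al.* [2] obtained $\mathcal O(\epsilon^{-(p+2)/p})$ under a nondegeneracy condition. This is the order in the last row of the table when $\epsilon_P=\epsilon$. Without regularity assumptions, first-order penalty methods started at a feasible point have bounds of $\tilde{\mathcal O}(\epsilon^{-4})$ [16] and $\mathcal O(\epsilon^{-4})$ [13]. With a second-order inner solver, Goyens and Grapiglia [12] obtained $\tilde{\mathcal O}(\epsilon_P^{-1}\epsilon_D^{-3/2})$, and $\tilde{\mathcal O}(\epsilon_P^{-1/2}\epsilon_D^{-3/2})$ under a Polyak–Łojasiewicz condition on the constraints. Several of these methods accept infeasible starting points or inequalities, or have cheaper steps than ours. The comparison concerns evaluation counts only.

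Regarding lower bounds, Carmon *et al.* [4] settled the unconstrained case. The same order is optimal when evaluating and enforcing the constraints is free [8]. Hamaguchi, Marumo and Takeda [14] proved that deterministic methods need $\Omega(\epsilon^{-2})$ projections when a convex feasible set is accessed through a projection oracle. That oracle gives no derivatives of the constraints. We are not aware of an earlier lower bound for the scaled test that exceeds the unconstrained order when derivatives of order $p$ of all the functions are available.

Several tools below are borrowed. Feasibility is controlled by the argument of [13, Lemma 2.2]. The model combines the regularization of [3] with the practice of placing Taylor upper bounds inside a monotone outer function [10]. Hiding a long path is a classical way to prove lower bounds [17], and smoothing an absolute value by a hyperbola is standard for complementarity problems [9]. Our second lower bound, Theorem 4.6, is an elementary reduction to [4].

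### 1.3. *Contents*

Section 2 states the problem and two auxiliary results. Section 3 presents the penalty method and its upper bound. Section 4 proves the lower bounds, and Section 5 combines the results.

### 1.4. *Notation*

We write $(\tau)_+=\max\{0,\tau\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the norms that it induces on linear and multilinear maps. The $j$th derivative of a map $G$ is $D^jG$, and $\mathbf e_1$ is the first coordinate vector. For $A\in\mathbb R^{m\times n}$, the pseudoinverse is $A^\dagger$, and
$$
\sigma_{\min}(A)=\min_{\|u\|=1}\|A^Tu\|.
$$
Note that $|\sigma_{\min}(A)-\sigma_{\min}(B)|\leq\|A-B\|$.

## 2. Problem definition and auxiliary results

We study the problem

$$
\min_{x\in\mathbb R^n}\ f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1}
$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. For an integer $p\geq1$ and positive constants $\Delta,L_1,L_p$, the assumptions are:

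**A1.** A point $x_0$ with $c(x_0)=0$ is given.

**A2.** $f(x)\geq f(x_0)-\Delta$ for all $x\in\mathbb R^n$.

**A3.** The gradient $\nabla f$ and the Jacobian $J$ of $c$ are $L_1$-Lipschitz continuous.

**A4.** The derivatives $D^pf$ and $D^pc$ exist and are $L_p$-Lipschitz continuous.

For $p=1$, A3 and A4 coincide. Throughout, the tolerances satisfy

$$
0<\epsilon_P\leq\Delta,\qquad 0<\epsilon_D\leq\sqrt{L_1\Delta},\qquad 0\leq\delta\leq\epsilon_D. \tag{2}
$$

**Definition 2.1:** A point $x$ is an *approximate KKT point* of (1) if, for some $\lambda\in\mathbb R^m$,

$$
\|c(x)\|\leq\epsilon_P\qquad\text{and}\qquad\|\nabla f(x)-J(x)^T\lambda\|\leq\epsilon_D+\delta\|\lambda\|. \tag{3}
$$

An *evaluation* returns the values of $f$ and $c$ at one point, together with all their derivatives that exist there. A method receives $n$, $m$, $x_0$, the constants and the tolerances. It chooses its evaluation points adaptively, possibly at random, and then returns a point.

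Let $\mathcal N$ be the least $q$ for which some method, using at most $q$ evaluations, returns an approximate KKT point with probability at least $1/2$ on every problem satisfying A1–A4, for all $n$ and $m$. We will express $\mathcal N$ in terms of

$$
\gamma=\max\left\{\delta,\frac{\epsilon_P\epsilon_D}{\Delta}\right\},\qquad
w=\max\left\{\epsilon_P,\frac{\delta^2}{L_1}\right\}, \tag{4}
$$

$$
r=\min\left\{\left(\frac{\gamma}{L_p}\right)^{\frac1p},\left(\frac{w}{L_p}\right)^{\frac1{p+1}}\right\},\qquad
j_*=\left\lceil\log_2\log_2\frac{2w}{\epsilon_P}\right\rceil. \tag{5}
$$

By (2), $\gamma\leq\epsilon_D$.

Let $T_f(s)$ and $T_c(s)$ be the Taylor polynomials of degree $p$ of $f(x+s)$ and $c(x+s)$ at $s=0$. Under A4,

$$
\|c(x+s)-T_c(s)\|\leq\frac{L_p}{p+1}\|s\|^{p+1},\qquad
\|J(x+s)-DT_c(s)\|\leq L_p\|s\|^p, \tag{6}
$$

and the same bounds hold for $f$ and $T_f$.

We will also use a stricter form of the dual inequality in (3):

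$$
\|\nabla f(x)-J(x)^T\lambda\|\leq\tfrac12\left(\epsilon_D+\delta\|\lambda\|\right)\quad\text{for some }\lambda\in\mathbb R^m. \tag{7}
$$

Observe that

$$
\sigma_{\min}(J(x))<\delta/2\quad\Longrightarrow\quad x\text{ satisfies (7)}. \tag{8}
$$

Indeed, one can take for $\lambda$ a large multiple of a unit vector $u$ with $\|J(x)^Tu\|<\delta/2$.

The first lemma is the usual analysis of Newton's method for underdetermined systems [1,11], with explicit constants.

**Lemma 2.2:** *Suppose that* A3 *holds and $\delta>0$. Let $y_0$ satisfy* (7) *and*
$$
\|c(y_0)\|\leq\frac{\delta^2}{256L_1},\qquad\sigma_{\min}(J(y_0))\geq\frac{3\delta}{16}.
$$
*Define $y_{j+1}=y_j-J(y_j)^\dagger c(y_j)$. Then every $y_j$ satisfies the dual inequality in* (3), *and $\|c(y_{j_*})\|\leq\epsilon_P$.*

**Proof:** Let $B$ be the closed ball with centre $y_0$ and radius $\delta/(16L_1)$. By A3, $\sigma_{\min}(J)\geq\delta/8$ on $B$. Put $\eta_j=32L_1\|c(y_j)\|/\delta^2$, so that $\eta_0\leq1/8$. If $y_j\in B$, then

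$$
\|y_{j+1}-y_j\|\leq\frac{8\|c(y_j)\|}{\delta}=\frac{\eta_j\delta}{4L_1},\qquad
\|c(y_{j+1})\|\leq\frac{L_1}{2}\|y_{j+1}-y_j\|^2.
$$

Hence $\eta_{j+1}\leq\eta_j^2$. Since $\sum_{j\geq0}8^{-2^j}<1/4$, induction gives $y_j\in B$ and $\eta_j\leq8^{-2^j}$ for all $j$. Thus $\|c(y_j)\|\leq w\,2^{-2^j}$, which is at most $\epsilon_P$ for $j=j_*$.

Finally, keep the multiplier $\lambda$ given by (7). Between $y_0$ and $y_j$, the dual residual changes by at most
$$
\frac{\delta}{16}(1+\|\lambda\|)\leq\tfrac12(\epsilon_D+\delta\|\lambda\|).\qquad\blacksquare
$$

The second lemma restates the unconstrained lower bound of Carmon *et al.*

**Lemma 2.3** ([4, Lemmas 5 and 6])**:** *There are positive constants $\ell_1,\ell_2,\ldots$ with the following property. For every integer $T\geq1$, there are a dimension $d$ and a random $C^\infty$ function $F:\mathbb R^d\to\mathbb R$ such that:*

(a) *$F(0)-\inf F\leq12T$, and $D^jF$ is $\ell_j$-Lipschitz continuous for all $j\geq1$.*

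(b) *For every randomized method with access to the value and all derivatives of $F$, with probability at least $3/4$, each of the first $T$ query points $z$ satisfies $\|\nabla F(z)\|>1/2$.*

## 3. Algorithm and upper complexity bound

We apply a quadratic penalty to the relaxed constraint $\|c(x)\|\leq\omega$:

$$
Q(x)=f(x)+\frac\sigma2\left(\|c(x)\|-\omega\right)_+^2,\qquad
\omega=\frac12\max\left\{\epsilon_P,\frac{\delta^2}{256L_1}\right\},\qquad
\sigma=\frac{2\Delta}{\omega^2}.
$$

Let $\bar r=r/64$ and $H=\epsilon_D/(4\bar r^{\,p})$. From (5) and $\omega\geq w/512$ we get

$$
L_p\bar r^{\,p}\leq\frac{\gamma}{64}\leq\frac{\epsilon_D}{64},\qquad L_p\bar r^{\,p+1}\leq\omega,\qquad H\geq16L_p. \tag{9}
$$

With the Taylor polynomials taken at the iterate $x_k$, define

$$
v_k(s)=\left(\|T_c(s)\|+\frac{L_p}{p+1}\|s\|^{p+1}-\omega\right)_+,
$$

$$
M_k(s)=T_f(s)+\frac{H}{p+1}\|s\|^{p+1}+\frac\sigma2v_k(s)^2.
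$$

> **Algorithm 1. Quadratic Penalty Method with $p$th-order models**
>
> **Step 0.** Set $\mu=\delta/4$ if $2\omega>\epsilon_P$, and $\mu=0$ otherwise. Set $k:=0$.
>
> **Step 1.** Evaluate $f$, $c$ and their derivatives up to order $p$ at $x_k$. If $x_k$ satisfies (7), go to Step 3.
>
> **Step 2.** Find a minimizer $s_k$ of $M_k$ over
> $$S_k=\left\{s\in\mathbb R^n:\ \|s\|\leq\bar r,\ \ \sigma_{\min}(DT_c(s))\geq\mu\right\}.$$
> Set $x_{k+1}=x_k+s_k$ and $k:=k+1$, and go to Step 1.
>
> **Step 3.** Starting from $y_0=x_k$, iterate $y_{j+1}=y_j-J(y_j)^\dagger c(y_j)$. Return the first $y_j$ with $\|c(y_j)\|\leq\epsilon_P$.

**Remark 3.1:** If Step 2 is reached, (8) gives $\sigma_{\min}(J(x_k))\geq\delta/2$. So the compact set $S_k$ contains $0$, and $s_k$ exists. The test in Step 1 and the subproblem in Step 2 need no further evaluations. We claim no bound on their arithmetic cost. Unlike the method in [13], Algorithm 1 uses the constants $\Delta$, $L_1$ and $L_p$.

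The first lemma shows that $Q$ decreases and that the iterates remain nearly feasible.

**Lemma 3.1:** *Suppose that* A1, A2 *and* A4 *hold. Every execution of Step* 2 *gives*

$$
Q(x_{k+1})\leq Q(x_k)-\frac{H-L_p}{p+1}\|s_k\|^{p+1},\qquad v_k(s_k)\leq\omega,\qquad\|c(x_{k+1})\|\leq2\omega.
$$

**Proof:** By (6), $(\|c(x_{k+1})\|-\omega)_+\leq v_k(s_k)$. Using (6) for $f$ and $M_k(s_k)\leq M_k(0)=Q(x_k)$, we obtain

$$
Q(x_{k+1})\leq f(x_{k+1})+\frac\sigma2v_k(s_k)^2\leq Q(x_k)-\frac{H-L_p}{p+1}\|s_k\|^{p+1}.
$$

By induction, $Q(x_k)\leq Q(x_0)=f(x_0)$. Then A2 gives $\frac\sigma2v_k(s_k)^2\leq\Delta$, that is, $v_k(s_k)\leq\omega$. The bound on $\|c(x_{k+1})\|$ follows. ■

The next lemma shows that only the last step can be short.

**Lemma 3.2:** *Suppose that* A1, A2 *and* A4 *hold. For every execution of Step* 2:

(a) *If $\mu>0$, then $\sigma_{\min}(J(x_{k+1}))\geq3\delta/16$.*

(b) *If $\|s_k\|<\bar r$, then $x_{k+1}$ satisfies* (7).

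**Proof:** Suppose that $\mu>0$. Then $\epsilon_P<\delta^2/L_1$, and (2) gives $\epsilon_P\epsilon_D/\Delta\leq\delta$. Thus $\gamma=\delta$. By (6) and (9),

$$
\|J(x_{k+1})-DT_c(s_k)\|\leq\delta/64. \tag{10}
$$

Since $s_k\in S_k$, this proves (a).

For (b), suppose first that $\sigma_{\min}(DT_c(s_k))=\mu>0$. Then (10) gives $\sigma_{\min}(J(x_{k+1}))<\delta/2$, and (8) applies.

In every other case, $s_k$ is an interior point of $S_k$. The function $M_k$ is differentiable there. This is clear if $T_c(s_k)\neq0$; otherwise $v_k$ vanishes near $s_k$, by (9). Define
$$
\lambda=-\sigma v_k(s_k)\frac{T_c(s_k)}{\|T_c(s_k)\|},
$$
with $\lambda=0$ if $T_c(s_k)=0$. Then $\|\lambda\|=\sigma v_k(s_k)$, and the equation $\nabla M_k(s_k)=0$ reads

$$
\nabla T_f(s_k)-DT_c(s_k)^T\lambda=-(H+L_p\|\lambda\|)\|s_k\|^{p-1}s_k.
$$

By Lemma 3.1, $\|\lambda\|\leq\sigma\omega\leq4\Delta/\epsilon_P$. Hence $\gamma\|\lambda\|\leq\delta\|\lambda\|+4\epsilon_D$. Using (6) and (9), we get

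$$
\begin{aligned}
\|\nabla f(x_{k+1})-J(x_{k+1})^T\lambda\|
&\leq(H+L_p)\bar r^{\,p}+2L_p\bar r^{\,p}\|\lambda\|\\
&\leq\frac{17}{64}\epsilon_D+\frac1{32}\left(\delta\|\lambda\|+4\epsilon_D\right)\\
&\leq\tfrac12\left(\epsilon_D+\delta\|\lambda\|\right).\qquad\blacksquare
\end{aligned}
$$

**Theorem 3.3:** *Suppose that* A1–A4 *and* (2) *hold. Then Algorithm* 1 *returns an approximate KKT point after at most*

$$
320(p+1)\frac{\Delta}{\epsilon_D\,r}+2+j_*
$$

*evaluations.*

**Proof:** By Lemma 3.1 and (9), a step of length $\bar r$ decreases $Q$ by at least

$$
\frac{15\,\epsilon_D\bar r}{64(p+1)}\geq\frac{\epsilon_D\,r}{320(p+1)}.
$$

By A2, the total decrease is at most $\Delta$. By Lemma 3.2(b), a shorter step ends the main loop. Thus Step 1 is executed at most $320(p+1)\Delta/(\epsilon_Dr)+2$ times.

Let $x_k$ be the point passed to Step 3. If $k=0$ or $\mu=0$, then $\|c(x_k)\|\leq\epsilon_P$ by A1 or Lemma 3.1. So $x_k$ is returned, and it satisfies (3). Otherwise $2\omega=\delta^2/(256L_1)$, and Lemmas 3.1 and 3.2(a) show that Lemma 2.2 applies. Step 3 then returns an approximate KKT point after at most $j_*$ further evaluations. ■

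Assumption A1 was used only through $\|c(x_0)\|\leq\epsilon_P/2$. Theorem 3.3 therefore also covers nearly feasible starting points.

## 4. Lower complexity bounds

We prove one lower bound for each of the two terms defining $r$ in (5). The phrase *for small tolerances* means that (2) holds and that $\epsilon_P$ and $\epsilon_D$ are below a positive threshold depending only on $p$, $\Delta$, $L_1$ and $L_p$.

Both constructions use an objective of the form

$$
f(x)=\frac{(2\Delta-g[x]_1)^2}{4\Delta}, \tag{11}
$$

where $g$ is a constant multiple of $\epsilon_D$, and a starting point with $[x_0]_1=0$. This function satisfies A2. For small tolerances it also meets the requirements on $f$ in A3 and A4. Its gradient is parallel to $\mathbf e_1$, and

$$
[\nabla f(x)]_1\leq-g/2\qquad\text{whenever }[x]_1\leq\Delta/g. \tag{12}
$$

### 4.1. *A feasible set with hidden switches*

Fix a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ with $\psi=0$ on $(-\infty,1/4]$ and $\psi=1$ on $[1/2,\infty)$. The parameters of the construction are an integer $N\geq1$, a real number $R\geq16$ and a hidden vector $\beta\in\{-1,1\}^N$.

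The variable $X\in\mathbb R^{7N+2}$ consists of a first coordinate $t$, a last coordinate $y$, and $N$ blocks
$$
(\xi_k,z_k,a_k^+,a_k^-,b_k^+,b_k^-)\in\mathbb C\times\mathbb R^5,\qquad k=1,\ldots,N.
$$
We identify $\mathbb C$ with $\mathbb R^2$. Define

$$
\theta_k=\frac tR-8k+4,\qquad\rho_k=R-2\operatorname{Re}\xi_k,\qquad
\pi_k=\begin{cases}1,&\theta_k<0,\\ \beta_k,&\theta_k\geq0,\end{cases}
$$

and

$$
h_k=6\pi_k\,\psi(|\theta_k|)\,\psi(4-|\theta_k|),\qquad
e_k=\psi(|\theta_k|-2)\left[1-\psi\left(\frac{\pi_kz_k}{R}\right)\right],\qquad
E=\sum_{k=1}^Ne_k^2.
$$

The functions $h_k$ and $e_k$ vanish near $\theta_k=0$, so they are $C^\infty$. Also, $\pi_kh_k=|h_k|$, and $|h_k|=6$ when $1/2\leq|\theta_k|\leq7/2$.

We call the index $k$ *current* at $X$ if $|\theta_k|<4$. At most one index is current. If $k$ is not current, then on a neighbourhood of $X$ the sign $\pi_k$ is constant and

$$
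h_k=0,\qquad e_k=1-\psi(\pi_kz_k/R). \tag{13}
$$

Let $G_\beta:\mathbb R^{7N+2}\to\mathbb R^{7N+1}$ have, for each $k$, the seven real components

$$
(1+\mathrm i\theta_k)\xi_k-R, \tag{14}
$$

$$
(a_k^\pm)^2-(z_k\mp\rho_k)^2-1, \tag{15}
$$

$$
(b_k^\pm)^2-a_k^\pm, \tag{16}
$$

$$
z_k+\tfrac12(a_k^+-a_k^-)-\frac{4z_k}{R}-h_k, \tag{17}
$$

and the final component

$$
y^2-1+2\psi(E). \tag{18}
$$

The components have the following roles. Those in (15) and (16) make $a_k^\pm$ a smoothed version of $|z_k\mp\rho_k|$. Up to this smoothing, (17) vanishes when

$$
(z_k-\rho_k)_+-(-z_k-\rho_k)_+=h_k+4z_k/R.
$$

For $\rho_k>0$, the left side is zero on $[-\rho_k,\rho_k]$. A right side of unit size thus selects one end of an interval whose length can be of order $R$. By (14), the interval closes and reopens while $k$ is current. As it reopens, $h_k$ selects the end with sign $\beta_k$. The term $4z_k/R$ keeps $z_k$ there after $h_k$ has returned to zero. Component (18) removes all the unwanted solutions.

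The first lemma provides the derivative bounds and the starting point.

**Lemma 4.1:** *There are constants $C_2,C_3,\ldots$, independent of $N$, $R$ and $\beta$, such that everywhere*
$$
\|D^2G_\beta\|\leq C_2,\qquad\|D^jG_\beta\|\leq C_jR^{-j}\quad(j\geq3).
$$
*Moreover, there is a point $X_0$ with $t=0$ such that $G_\beta(X_0)=0$ for all $\beta$.*

**Proof:** Apart from the terms $h_k$ and $2\psi(E)$, the map $G_\beta$ is quadratic. Its quadratic terms are $\mathrm it\xi_k/R$ and fixed quadratic forms in the separate blocks. The second derivative of this part is therefore bounded by an absolute constant.

Regard the remaining terms as functions of $(t/R,z_1/R,\ldots,z_N/R)$. In these variables they do not depend on $R$, so it suffices to bound their derivatives of each order uniformly in $N$ and $\beta$. For the vector $(h_1,\ldots,h_N)$ this follows from (13).

Consider $E$. By (13), all its summands except possibly one depend locally on a single variable, and these variables are distinct. For $j\geq2$ and unit vectors $u_1,\ldots,u_j$, the Cauchy–Schwarz inequality gives
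$$
\sum_k|[u_1]_k|\cdots|[u_j]_k|\leq1.
$$
Hence $\|D^jE\|$ is bounded by a constant depending only on $j$. Also, $\nabla E=2\sum_ke_k\nabla e_k$ has norm $\mathcal O(\sqrt E)$. All derivatives of $\psi$ vanish at arguments greater than $1/2$. The chain rule now gives uniform bounds for the derivatives of $\psi(E)$.

At $t=0$ we have $\theta_k\leq-4$, so $h_k=0$ and $\pi_k=1$ for all $k$. Set $\xi_k=R/(1+\mathrm i\theta_k)$, which gives $R/2\leq\rho_k\leq R$. The function

$$
z\mapsto z+\tfrac12\left(\sqrt{(z-\rho_k)^2+1}-\sqrt{(z+\rho_k)^2+1}\right)-\frac{4z}{R}
$$

is at most $1/2-2<0$ at $z=\rho_k$ and tends to $+\infty$ with $z$. Choose a root $z_k>\rho_k$. Then $e_k=0$. Setting $a_k^\pm=\sqrt{(z_k\mp\rho_k)^2+1}$, $b_k^\pm=\sqrt{a_k^\pm}$ and $y=1$ completes $X_0$. ■

The next lemma describes all nearly feasible points.

**Lemma 4.2:** *If $\|G_\beta(X)\|\leq1/10$, then $E=0$, $|y|\geq0.9$ and, for every $k$:*

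(a) *$a_k^\pm\geq\max\{0.9,|z_k\mp\rho_k|\}$ and $|b_k^\pm|\geq0.9$;*

(b) *$|z_k|>\rho_k$;*

(c) *$\operatorname{sign}(z_k)=\beta_k$ if $\theta_k\geq2$.*

**Proof:** By (14),
$$
\left|\rho_k-R\,\frac{\theta_k^2-1}{\theta_k^2+1}\right|\leq\frac15.
$$
Consequently,

$$
\rho_k\leq R+\tfrac15,\qquad\rho_k<0\ \text{ if }|\theta_k|\leq\tfrac12,\qquad\rho_k\geq\tfrac R2\ \text{ if }|\theta_k|\geq2. \tag{19}
$$

By (15), $(a_k^\pm)^2-(z_k\mp\rho_k)^2\in[0.9,1.1]$. By (16), $a_k^\pm\geq-0.1$. Thus $a_k^\pm\geq\sqrt{0.9}$, and

$$
0\leq a_k^\pm-|z_k\mp\rho_k|\leq\sqrt{1.1},\qquad(b_k^\pm)^2\geq\sqrt{0.9}-0.1>0.81. \tag{20}
$$

This proves (a).

Fix $k$ and consider the odd function
$$
S(z)=z+\tfrac12\left(|z-\rho_k|-|z+\rho_k|\right)=(z-\rho_k)_+-(-z-\rho_k)_+.
$$
By (17) and (20), $|S(z_k)-4z_k/R-h_k|\leq1$. Multiplying by $\pi_k$ and writing $\zeta=\pi_kz_k$, we get

$$
S(\zeta)-4\zeta/R\geq|h_k|-1. \tag{21}
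$$

We claim that

$$
\pi_kz_k>\rho_k\qquad\text{whenever }|\theta_k|\geq\tfrac12. \tag{22}
$$

Suppose instead that $|\theta_k|\geq1/2$ and $\zeta\leq\rho_k$. Then $S(\zeta)=-(-\zeta-\rho_k)_+$. Since $-\zeta\leq\rho_k+(-\zeta-\rho_k)_+$ and $R\geq16$,
$$
S(\zeta)-4\zeta/R\leq4\rho_k/R<5.
$$
By (21), $|h_k|<6$, which forces $|\theta_k|>7/2$. Moreover, $S(\zeta)\leq0$ and (21) give $\zeta\leq R/4$. Therefore $e_k=1$ and $E\geq1$. Component (18) then equals $y^2+1$, a contradiction. This proves (22).

Statements (b) and (c) follow from (19) and (22). If $|\theta_k|\leq2$, the first factor of $e_k$ vanishes. If $|\theta_k|\geq2$, then $\pi_kz_k>R/2$ and the second factor vanishes. Hence $E=0$, and (18) gives $y^2\geq0.9$. ■

We now show that, at these points, the constraint gradients and $\mathbf e_1$ are uniformly linearly independent.

**Lemma 4.3:** *There is an absolute constant $C_0$ such that, if $\|G_\beta(X)\|\leq1/10$, then*

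$$
\|\tau\mathbf e_1+DG_\beta(X)^Tu\|\geq\frac{|\tau|+\|u\|}{C_0}\qquad\text{for all }\tau\in\mathbb R,\ u\in\mathbb R^{7N+1}.
$$

**Proof:** Let $\dot X$ be a direction, with components $\dot t,\dot\xi_k,\dot z_k$, and so on. Let $V=DG_\beta(X)\dot X$, and let $V_k\in\mathbb R^7$ be its $k$th block. Put
$$
m_k=\|V_k\|+\frac{|\dot t|}{1+\theta_k^2}.
$$
All constants implied by $\mathcal O$ in this proof are absolute.

By (14), $|\xi_k|\leq2R/|1+\mathrm i\theta_k|$. The derivative of (14) along $\dot X$ is $(1+\mathrm i\theta_k)\dot\xi_k+\mathrm i\xi_k\dot t/R$. Hence $|\dot\xi_k|\leq2m_k$, and $\dot\rho_k=-2\operatorname{Re}\dot\xi_k$ satisfies $|\dot\rho_k|\leq4m_k$.

Let $\chi_k^\pm=(z_k\mp\rho_k)/a_k^\pm$. By Lemma 4.2(a), $|\chi_k^\pm|\leq1$, and differentiating (15) gives

$$
\dot a_k^\pm=\chi_k^\pm\dot z_k+\mathcal O(m_k). \tag{23}
$$

The derivative of $h_k$ with respect to $t$ is bounded and vanishes unless $|\theta_k|<4$. So $|\dot h_k|=\mathcal O(m_k)$. Substituting (23) in the derivative of (17), we obtain

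$$
\left[\frac{1+\chi_k^+}{2}+\frac{1-\chi_k^-}{2}-\frac4R\right]\dot z_k=\mathcal O(m_k).
$$

The first two fractions are nonnegative. By Lemma 4.2(b), either $\chi_k^+>0$ or $\chi_k^-<0$. The bracket is therefore at least $1/2-4/R\geq1/4$, and $|\dot z_k|=\mathcal O(m_k)$. By (23), (16) and Lemma 4.2(a), the same bound holds for $\dot a_k^\pm$ and $\dot b_k^\pm$.

Since $E=0$ at $X$, the function $\psi(E)$ vanishes near $X$. Thus (18) and $|y|\geq0.9$ give $|\dot y|\leq\|V\|$.

The numbers $\theta_k$ are spaced $8$ apart, so $\sum_k(1+\theta_k^2)^{-2}\leq3$. Summing the squares of the estimates above yields

$$
\|\dot X\|\leq C_0\max\{|\dot t|,\|V\|\}.
$$

In particular, the linear map $\dot X\mapsto(\dot t,V)$ from $\mathbb R^{7N+2}$ to itself is injective, hence bijective. Choose $\dot X$ with $\dot t=\operatorname{sign}(\tau)$ and $V=u/\|u\|$, taking $V=0$ if $u=0$. Then $\|\dot X\|\leq C_0$ and
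$$
\langle\tau\mathbf e_1+DG_\beta(X)^Tu,\dot X\rangle=|\tau|+\|u\|.\qquad\blacksquare
$$

The last lemma bounds the information in one evaluation.

**Lemma 4.4:** *Fix $X$. As $\beta$ ranges over $\{-1,1\}^N$, the list $(G_\beta(X),DG_\beta(X),D^2G_\beta(X),\ldots)$ takes at most four values.*

**Proof:** Consider two bits: the sign $\beta_k$ of the current index, if there is one, and whether $E\leq1/2$ at $X$. We show that they determine $G_\beta$ near $X$.

By (13), the first bit determines all the $h_k$ near $X$. It also determines $e_k$ for the current index. If $E>1/2$ at $X$, then $\psi(E)=1$ near $X$ and we are done.

If $E\leq1/2$, then every $e_k$ is less than $1$. For each index that is not current, (13) then gives $\pi_k=\operatorname{sign}(z_k)$. These signs are determined by $X$, and so $E$ is determined near $X$. ■

### 4.2. *The cost of accurate feasibility*

Rescaling $G_\beta$ gives the main result.

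**Theorem 4.5:** *Let $p\geq2$. There is $\kappa_p>0$, depending only on $p$, such that for small tolerances*

$$
\mathcal N\geq\kappa_p\,\frac{\Delta}{\epsilon_D}\left(\frac{L_p}{\max\{\epsilon_P,\delta^2/L_1\}}\right)^{\frac1{p+1}}.
$$

**Proof:** Let $C=\max\{10,C_0,C_2,C_{p+1}\}$. With $w$ as in (4), set

$$
\nu=C^3w,\qquad\alpha=C^2\sqrt{\frac w{L_1}},\qquad R=\frac1\alpha\left(\frac{C^4w}{L_p}\right)^{\frac1{p+1}},
$$

$$
g=4C\epsilon_D,\qquad N=\left\lfloor\frac{\Delta}{8g\alpha R}\right\rfloor.
$$

Since $p\geq2$, we have $R\to\infty$ as $w\to0$. Thus $R\geq16$ and $N\geq2$ for small tolerances. For each $\beta$, consider problem (1) with the objective (11) and

$$
c(x)=\nu\,G_\beta(x/\alpha),\qquad x_0=\alpha X_0.
$$

By Lemma 4.1, $c(x_0)=0$ and

$$
\|D^2c\|\leq\frac{C\nu}{\alpha^2}=L_1,\qquad\|D^{p+1}c\|\leq\frac{C\nu}{(\alpha R)^{p+1}}=L_p.
$$

So A1–A4 hold. Neither $f$ nor $x_0$ depends on $\beta$.

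Let $x$ be an approximate KKT point with multiplier $\lambda$, and put $X=x/\alpha$. Since $\nu\geq10\epsilon_P$, we have $\|G_\beta(X)\|\leq1/10$. Also,
$$
J(x)=\frac\nu\alpha DG_\beta(X),\qquad\frac\nu\alpha=C\sqrt{wL_1}\geq C\delta.
$$
If $[x]_1\leq\Delta/g$, then (12) and Lemma 4.3 give

$$
\|\nabla f(x)-J(x)^T\lambda\|\geq\frac1C\left(\frac g2+\frac\nu\alpha\|\lambda\|\right)\geq2\epsilon_D+\delta\|\lambda\|,
$$

which contradicts (3). Hence $t=[x]_1/\alpha>8NR$, and $\theta_k>4$ for all $k$. By Lemma 4.2(c), $\beta_k=\operatorname{sign}(z_k)$ for all $k$. Thus any given point is an approximate KKT point for at most one $\beta$.

Now consider a method that uses at most $q$ evaluations, and fix its random choices. By Lemma 4.4, each evaluation has at most four possible answers. The method therefore has at most $4^q$ possible outputs, and it succeeds for at most $4^q$ vectors $\beta$.

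Averaging over the random choices shows that, for some $\beta$, the probability of success is at most $4^q2^{-N}$. Consequently $\mathcal N\geq(N-1)/2$. The definition of $N$ gives the stated bound. ■

**Remark 4.1:** These problems are infinitely differentiable and have $\mathcal O(N)$ variables and constraints. By Lemma 4.3, their constraint gradients are linearly independent at every feasible point. For the scaled test with $\epsilon_P\leq\epsilon_D^2$, Theorem 4.5 gives $\mathcal N=\Omega(\epsilon_D^{-(p+3)/(p+1)})$.

### 4.3. *The cost of large multipliers*

The other term in (5) arises when a hard unconstrained function is placed, with a small weight, in a single constraint.

**Theorem 4.6:** *Let $p\geq1$. There is $\kappa_p'>0$, depending only on $p$, such that for small tolerances*

$$
\mathcal N\geq\kappa_p'\,\frac{\Delta}{\epsilon_D}\left(\frac{L_p}{\gamma}\right)^{\frac1p}.
$$

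**Proof:** Set

$$
\alpha=\left(\frac{20\ell_p\gamma}{L_p}\right)^{\frac1p},\qquad T=\left\lfloor\frac{\Delta}{240\,\epsilon_D\alpha}\right\rfloor,\qquad g=6\epsilon_D,\qquad\nu=\frac{2\gamma}{\epsilon_D}.
$$

For small tolerances, $T\geq2$. Take $F$ from Lemma 2.3 and define
$$
\phi(z)=10\epsilon_D\alpha\,[F(z/\alpha)-F(0)].
$$
Then $\phi\geq-\Delta/2$. Writing $x=([x]_1,z)$, consider the objective (11) with

$$
c(x)=\nu\,(g[x]_1+\phi(z)),\qquad x_0=0.
$$

The $p$th derivative of $c$ has Lipschitz constant at most $20\gamma\ell_p/\alpha^p=L_p$. The first derivative has Lipschitz constant at most $20\gamma\ell_1/\alpha$. This equals $L_1$ if $p=1$, and tends to zero with $\gamma$ if $p\geq2$. Thus A1–A4 hold for small tolerances.

Let $x$ satisfy (3) with multiplier $\lambda$, and put $u=\nu\lambda$. Since $\nu\geq2\epsilon_P/\Delta$,
$$
g[x]_1\leq\epsilon_P/\nu-\phi(z)\leq\Delta.
$$
Since $\delta/\nu\leq\epsilon_D$, the dual inequality in (3) implies

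$$
\max\left\{\left|[\nabla f(x)]_1-gu\right|,\ |u|\,\|\nabla\phi(z)\|\right\}\leq\epsilon_D(1+|u|).
$$

If $|u|\leq1/4$, then by (12) the first entry is at least $g/4=\frac32\epsilon_D$, which is impossible. Therefore $|u|>1/4$ and $\|\nabla\phi(z)\|<5\epsilon_D$. Equivalently, $\|\nabla F(z/\alpha)\|<1/2$.

A method that uses $q$ evaluations of this problem can be simulated with $q+2$ queries to $F$: one at the origin, one for each evaluation, and one at the output. If $q+2\leq T$, Lemma 2.3(b) shows that it fails with probability at least $3/4$ for some realization of $F$. Hence $\mathcal N\geq T-1$, which gives the stated bound. ■

## 5. Optimal evaluation complexity

The bounds of Sections 3 and 4 match.

**Theorem 5.1:** *Let $p\geq1$, and let $r$ and $j_*$ be given by* (4)–(5). *There are $\underline\kappa_p,\overline\kappa_p>0$, depending only on $p$, such that for small tolerances the complexity of the class defined by* A1–A4 *satisfies*

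$$
\underline\kappa_p\,\frac{\Delta}{\epsilon_D\,r}\ \leq\ \mathcal N\ \leq\ \overline\kappa_p\,\frac{\Delta}{\epsilon_D\,r}+j_*.
$$

*The upper bound is attained by a deterministic method that uses derivatives of order at most $p$.*

**Proof:** The upper bound follows from Theorem 3.3, because $\Delta/(\epsilon_Dr)\geq1$ for small tolerances. For $p\geq2$, the lower bound follows from Theorems 4.5 and 4.6. For $p=1$, condition (2) gives $\gamma^2\leq L_1w$. Thus $r=\gamma/L_1$, and Theorem 4.6 suffices. ■

**Corollary 5.2:** *Fix $p$, $\Delta$, $L_1$ and $L_p$, and write $\epsilon=\epsilon_D$. For small tolerances, the unscaled test has complexity*
$$
\mathcal N=\Theta\left(\epsilon_P^{-1/p}\epsilon^{-(p+1)/p}\right),
$$
*and the scaled test has complexity*

$$
\mathcal N=\begin{cases}
\Theta\left(\epsilon^{-\frac{p+1}{p}}\right),&\text{if }\epsilon_P\geq\epsilon^{\frac{p+1}{p}},\\[4pt]
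\Theta\left(\epsilon^{-1}\epsilon_P^{-\frac1{p+1}}\right),&\text{if }\epsilon^2\leq\epsilon_P\leq\epsilon^{\frac{p+1}{p}},\\[4pt]
\Theta\left(\epsilon^{-\frac{p+3}{p+1}}\right),&\text{if }2^{-2^{1/\epsilon}}\leq\epsilon_P\leq\epsilon^2.
\end{cases}
$$

*The lower bound in the last case holds for all $0<\epsilon_P\leq\epsilon^2$.*

**Proof:** For $\delta=0$ we have $r=\Theta((\epsilon_P\epsilon)^{1/p})$ and $j_*=0$. For $\delta=\epsilon$ we have $\gamma=\epsilon$ and
$$
r=\Theta\left(\min\left\{\epsilon^{1/p},\max\{\epsilon_P,\epsilon^2\}^{1/(p+1)}\right\}\right).
$$
In the three stated ranges, $j_*=\mathcal O(\epsilon^{-1})$. The claims now follow from Theorem 5.1. ■

Thus, for $p\geq2$ and the scaled test, the unconstrained order is attainable exactly when $\epsilon_P=\Omega(\epsilon^{(p+1)/p})$. When $\epsilon_P\leq\epsilon^2$, smoothness of order $2p-1$ is needed to recover the exponent that order $p$ gives without constraints.

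## 6. Conclusion

This paper determined the dimension-free evaluation complexity of finding approximate KKT points of equality constrained problems under Assumptions A1–A4, for small tolerances and up to an additive doubly logarithmic term. The result covers every derivative order and a range of tests from the unscaled to the scaled one. A single quadratic penalty method attains all the bounds.

Two effects make nonlinear constraints expensive. Large multipliers amplify the errors in the model of the Jacobian. Separately, very small changes in the constraint values can redirect the feasible set. The second effect persists under the scaled test, where for $p\geq2$ and $\epsilon_P\leq\epsilon_D^2$ it raises the optimal exponent from $(p+1)/p$ to $(p+3)/(p+1)$.

Three questions are not settled here: whether the same upper bound holds with inequality constraints, what the complexity is when the number of constraints is fixed, and how much arithmetic work is needed to attain these evaluation counts.
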